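# Optimal Stepsize Acceleration of the Asynchronous Network Newton Method: Expected Error on Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous network Newton method of Mansoori and Wei solves a penalized consensus problem by activating one of $n$ agents at random at each iteration. With a constant stepsize, it is guaranteed to reduce the error by a fixed factor in order $n\kappa$ activations, where $\kappa$ measures the conditioning of the problem. We determine how far this can be improved by an arbitrary predetermined stepsize schedule common to all agents. For quadratic local costs, in the worst case over weighted networks, the optimal number of activations needed to reduce the expected error by a factor $\zeta\le n^{-2}$ is of order $n\kappa^{1-\Theta(1/\ln^2 n)}\ln(1/\zeta)$. The lower bound allows unbounded, negative and random stepsizes. The matching schedule is deterministic and uses the global activation count. For nonquadratic costs with bounded Lipschitz Hessians, it attains the same order of asymptotic rate with high probability after a warm start.

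## I. Introduction

In many problems of estimation, learning and control, the objective is a sum of costs held by different agents in a network. Asynchronous algorithms let each agent update without waiting for the others, so the updates occur in a random order. This paper studies how much that randomness limits the rate obtainable by tuning stepsizes.

Mansoori and Wei [1] introduced an asynchronous version of the network Newton method [3], and later extended it to unequal activation probabilities [2]. They proved a global linear rate and a quadratic phase for the expected error. As noted in [4], this phase covers only a range of errors bounded away from zero, so the linear rate governs the cost of high accuracy. Let $\alpha$ be the penalty parameter, let $m$ and $M$ bound the local curvatures, and put $\kappa=1/(\alpha m)$. When $\alpha M\le1$, the rate in [1] corresponds to order $n\kappa$ activations per constant factor of accuracy.

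For synchronous iterations, varying the stepsize improves such rates by a power of $\kappa$. Chebyshev stepsizes give $\sqrt\kappa$ on quadratics [5], and fractal orderings make them stable [6]. Silver stepsizes accelerate gradient descent on general strongly convex functions [7], at a rate now known to be sharp [8]. Random stepsizes accelerate it almost surely on separable functions [9]. Long steps have also been studied for stochastic gradients [10], and asynchronous methods can be accelerated by adding momentum variables [11]. To our knowledge, these works do not determine what stepsizes alone can achieve under random activation on a network.

We answer this question for the expected distance to the optimum. Up to a diagonal scaling, this is the error measure in the local analysis of [1]. Let $T^*$ be the least number of activations with which one schedule reduces this error by a factor $\zeta$ on all $n$-agent networks with quadratic costs. For $n\ge3$, $\alpha M\le 1$ and $0<\zeta\le n^{-2}$, we prove

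$$
c'\,n\,\kappa^{1-C/\ln^2n}\ln\frac1\zeta\;\le\;T^*\;\le\;C'\,n\,\kappa^{1-c/\ln^2n}\ln\frac1\zeta. \tag{1}
$$

Here $c,C>0$ are absolute, and $c',C'>0$ depend only on the upper bound for the diagonal consensus weights. Thus the gain over $n\kappa\ln(1/\zeta)$ is unbounded exactly when $\ln\kappa/\ln^2n$ is unbounded. The upper bound cannot be obtained from mean square estimates, because the corresponding exponent for the mean square error is $O(n^{-1/2})$.

The schedules are chosen without knowledge of the network and are indexed by the global activation count. The method of [1] needs no such count. Allowing it strengthens our lower bound, but it is a real requirement for our upper bound. The constants are large, and the construction serves to show that the lower bound is tight.

Each of the two logarithms in (1) has its own cause. An agent sees only a $1/n$ fraction of the schedule, so stepsizes within a factor polynomial in $n$ interact. In addition, the disturbance caused by one long step can spread through $\ln n$ spatial scales, and another long step can amplify it at each scale.

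Our construction borrows the pattern of placing a long step between two copies of a shorter schedule from [7]. Its analysis uses a square function estimate in the tradition of Stein [15]. We obtain that estimate by a convexity and telescoping argument, as in [16], using complex convexity [17].

Section II states the problem, and Section III describes the method and the schedule. Section IV proves the two bounds and their consequences. Section V concludes.

**Basic Notation and Notions:** We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual vector norms and $x'$ for the transpose. The vector of ones is $\mathbf 1$, and the $i$th unit vector is $\mathbf 1_i$. The constants $c,C,c',C'$ have the dependence described above and may change from line to line.

## II. Problem Formulation

As in [1], agent $i$ holds a scalar $x_i$ and a cost $f_i$, and the network minimizes

$$
F(x)=\tfrac12x'(I-W)x+\alpha\sum_{i=1}^nf_i(x_i).
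$$

The matrix $W$ is symmetric, nonnegative and stochastic, and its graph is connected. We denote the minimizer by $x^*$ and keep the assumptions of [1].

**Assumption 1 (Bounded Hessian).** Each $f_i$ is twice continuously differentiable, with $0<m\le f_i''\le M$.

**Assumption 2 (Lipschitz Hessian).** Each $f_i''$ is Lipschitz continuous.

**Assumption 3 (Bounded Consensus Matrix Weight).** $0<\delta\le W_{ii}\le\Delta<1$ for all $i$.

Throughout, $n\ge3$, $\alpha M\le1$ and $\kappa=1/(\alpha m)\ge1$. Small $\alpha$ is the regime in which $F$ approximates the consensus problem well.

## III. Asynchronous Network Newton with a Stepsize Schedule

### A. Background on the Iteration

Let $W_d$ be the diagonal part of $W$, and set

$$
D=\alpha\operatorname{diag}(f_i''(x_i))+2(I-W_d),\qquad B=I-2W_d+W,\qquad \hat H^{-1}=D^{-1}+D^{-1}BD^{-1}.
$$

At iteration $t$, an agent $i_t$ is drawn uniformly and independently. With $\Phi(t)=\mathbf 1_{i_t}\mathbf 1_{i_t}'$, the update is

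$$
x(t)=x(t-1)-\varepsilon_t\Phi(t)\hat H(x(t-1))^{-1}\nabla F(x(t-1)),\qquad x(0)=0.
$$

The method of [1] has constant $\varepsilon_t$. A *schedule* is any real sequence $(\varepsilon_t)$, possibly random, that is independent of the activations. It may depend on $n,\alpha,m,M,\delta,\Delta,\zeta$, but not otherwise on $W$ or the costs.

For quadratic costs, the error $e(t)=x(t)-x^*$ satisfies

$$
e(t)=(I-\varepsilon_t\Phi(t)A)e(t-1),\qquad A=I-Q^2,\quad Q=D^{-1}B. \tag{2}
$$

The matrix $Q$ is nonnegative, $DQ$ is symmetric, and the row sums of $Q$ are at most $2/(2+\alpha m)\le1-1/(3\kappa)$. In particular, the spectrum of $A$ lies in $(0,1]$. Every initial error occurs for some choice of the linear terms of the costs.

A schedule *has accuracy $\zeta$ at time $T$* if

$$
\mathbb E\|e(T)\|_2\le\zeta\|e(0)\|_2
$$

for every $W$ and all quadratic costs satisfying the assumptions. We define $T^*$ as the least $T$ for which such a schedule exists.

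### B. A Recursive Schedule

A *word* is a finite sequence of positive stepsizes. A step $\varepsilon$ has *duration* $\eta=\varepsilon/n$, and the duration of a word is the sum of the durations of its steps. The goal is a word of duration $6\kappa$ that is stable and has few steps.

Let $c_0$ be a sufficiently small absolute constant, and set

$$
\gamma=\frac1{\ln n},\qquad \theta=\Big\lceil\frac1{c_0\gamma}\Big\rceil^{-1},\qquad \chi=\frac3{2(1-\Delta)},\qquad u_*=\Big(\frac9\theta\Big)^4(\chi n)^2,\qquad y_*=2^{73}u_*.
$$

Let $\Gamma$ be the least multiple of $4(2/\theta+1)$ that is at least $n^{32}$.

For $u\ge u_*$, the *base word* $Y(u)$ consists of three stretches, of durations $\sqrt u$, $u-2\sqrt u$ and $\sqrt u$. Each stretch uses as few equal steps as possible, subject to $\varepsilon\le1/16$ in the middle stretch and $\varepsilon\le1/(16\sqrt u)$ in the outer ones. Thus $Y(u)$ has duration $u$ and at most $49nu$ steps.

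**Algorithm 1 (Recursive schedule).**

1. If $6\kappa<y_*$, use $\varepsilon_t=1$ for all $t$ and skip the remaining steps.
2. Write $6\kappa=y_0\Gamma^{\bar k}$, with an integer $\bar k\ge0$ and $y_*\le y_0<\Gamma y_*$. Put $y_k=y_0\Gamma^k$ and $p_d=\Gamma^d/(2^{d+1}(2+\theta))$.
3. Starting from $Z_0=Y(y_0)$, define
$$
X_k=(Z_k,\ n\theta y_k,\ Z_k),
$$
$$
Z_k=\big(Y(2^{-k-1}y_k),\,X_0^{p_k},\dots,X_{k-1}^{p_1},\,X_{k-1}^{p_1},\dots,X_0^{p_k},\,Y(2^{-k-1}y_k)\big)\quad(k\ge1),
$$
where $X^p$ means $p$ consecutive copies of $X$.
4. Repeat $Z_{\bar k}$ indefinitely.

The choice of $\Gamma$ makes every $p_d$ an integer. By induction, $Z_k$ has duration $y_k$ and $X_k$ has duration $(2+\theta)y_k$, because each group $X_{k-d}^{p_d}$ has duration $2^{-d-1}y_k$.

## IV. Convergence Analysis

Section IV-A collects known inequalities. Sections IV-B and IV-C prove the lower and upper bounds in (1). Section IV-D treats sample paths, nonquadratic costs and second moments.

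### A. Preliminaries

Put $q=1+\gamma\in(1,2)$ and $a=\sqrt\gamma$. For a quadratic instance, let $w_i=D_{ii}/(2(1-\Delta))\in[1,\chi]$ and

$$
\|x\|=\Big(\sum_iw_i|x_i|^q\Big)^{1/q},\qquad \|x\|_w=\Big(\sum_iw_i|x_i|^2\Big)^{1/2}.
$$

The same symbols denote the induced matrix norms. We have

$$
\|x\|_2\le\|x\|_w\le\|x\|\le\sqrt{\chi n}\,\|x\|_w\le\chi\sqrt n\,\|x\|_2. \tag{3}
$$

The matrix $A$ is self-adjoint for the weights $w$. For $r\ge 0$, the matrix $S(r)=\exp(-rA)$ is nonnegative with row sums at most one. The next lemma is the known sector estimate for such semigroups, with its constant $2\sqrt{q-1}/q$ replaced by the smaller number $a$.

**Lemma IV.1 (Liskevich–Perelmuter [12]).** On $(\mathbb C^n,\|\cdot\|)$, the numerical range of $A$ lies in $\{z:\operatorname{Re}z\ge a|z|\}$. Moreover, $\|S(z)\|\le1$ whenever $\operatorname{Re}z\ge0$ and $|\operatorname{Im}z|\le a|z|$.

**Lemma IV.2 (Carleman's inequality; see [13]).** If $f(z)=\sum_kc_kz^k$ is holomorphic near the closed unit disc, then

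$$
\sum_{k\ge0}\frac{|c_k|^2}{k+1}\le\Big(\frac1{2\pi}\int_0^{2\pi}|f(e^{i\phi})|\,d\phi\Big)^2.
$$

**Lemma IV.3 (von Bahr–Esseen [14], applied coordinatewise).** If $x\in\mathbb R^n$ is deterministic and $\xi_1,\dots,\xi_k$ are martingale differences in $\mathbb R^n$, then

$$
\mathbb E\Big\|x+\sum_j\xi_j\Big\|^q\le\|x\|^q+2\sum_j\mathbb E\|\xi_j\|^q.
$$

### B. A Lower Bound for Every Schedule

We first construct the hard networks. Put $\nu=\alpha m/(1-\Delta)$ and $C_1=32000$. Choose an integer $J\ge1$ and a real number $\mu$ such that, with $g=2^J$,

$$
C_1g^3J^2\le n,\qquad g\nu\le\mu\le1. \tag{4}
$$

Write $\mu_j=2^{-j}\mu$. Identify $2g$ of the agents, called the *core*, with the leaves of a complete binary tree. A *block* is the set of leaves below a vertex. We use three kinds of symmetric matrices with zero diagonal.

- For $0\le l\le J$, the matrix $K_l$ sends a core agent to a uniformly chosen agent in the sibling of its block of size $2^l$.
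- The matrix $K_{\rm out}$ is the simple random walk on the complete graph of the noncore agents.
- The matrix $K_{\rm all}=(\mathbf 1\mathbf 1'-I)/(n-1)$ is the same walk on all agents.

Let $\omega=(1-1/n)\mu_J/3$, and define

$$
K=\Big(1-\omega-\sum_{l=1}^J\frac{\mu_l}3\Big)K_0+\sum_{l=1}^J\frac{\mu_l}3K_l+(1-\omega)K_{\rm out}+\omega K_{\rm all}.
$$

Take $W=\Delta I+(1-\Delta)K$ and $f_i''\equiv m$. This instance satisfies all the assumptions, and $Q=(I+K)/(2+\nu)$. Its symmetries act transitively on the core.

For vectors supported on the core, let $\Pi_j$ denote averaging over blocks of size $2^j$. Fix $1\le j\le J$. On the range of $\Pi_j-\Pi_{j+1}$, the matrix $K_l$ acts as $1$, $-1$ or $0$ according as $l<j$, $l=j$ or $l>j$. Hence $I-K$ acts there as

$$
\frac13\Big(2\mu_j+\sum_{l>j}\mu_l+\mu_J\Big)=\mu_j.
$$

Consequently $I-Q$ acts as $(\mu_j+\nu)/(2+\nu)\in[\mu_j/2,\mu_j]$, and $A$ acts as a scalar

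$$
\lambda_j\in[\mu_j/2,\,2\mu_j]. \tag{5}
$$

Let $v$ equal $1/4$ on one block of size two in the first half of the core, $-1/4$ on one such block in the second half, and zero elsewhere. Then $\|v\|_1=1$ and $v=\sum_{j=1}^J(\Pi_j-\Pi_{j+1})v$. Each of these $J$ components also has $\ell^1$ norm one.

Set $h=C_1g^2/\mu$ and $\bar h=n/(J^2\mu)$, so that $\bar h\ge gh$. Call a step *short* if $|\varepsilon|\le h$ and *long* otherwise.

**Lemma IV.4.** Let $P$ be a product of factors $I-\varepsilon A/n$ with short steps, and let $s$ be the sum of the corresponding values $|\varepsilon|/n$. Then

$$
\|Pv\|_1\ge\sum_{j=1}^J2^{-j-1}e^{-5\mu_js},\qquad \|APv\|_1\ge\frac1{500}\sum_{j=1}^J\mu_je^{-5\mu_js}.
$$

*Proof.* By (4) and (5), each short step has $|\varepsilon|\lambda_j/n\le1/2$. So $P$ multiplies the $j$th component of $v$ by at least $e^{-4\mu_js}$. Since $\Pi_j-\Pi_{j+1}$ has $\ell^1$ operator norm at most two,

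$$
\|Pv\|_1\ge\tfrac12\max_je^{-4\mu_js},\qquad \|APv\|_1\ge\tfrac14\Lambda,\quad\text{where }\Lambda=\max_j\mu_je^{-4\mu_js}.
$$

The first claim follows. In the sum $\sum_j\mu_je^{-5\mu_js}$, the terms with $\mu_js\le1$ total at most twice the largest such $\mu_j$, hence at most $2e^4\Lambda$. The other terms total at most $\Lambda\sum_{l\ge0}e^{-2^l}\le\Lambda$. Finally, $4(2e^4+1)<500$. ∎

For a schedule and a time $T$, define

$$
G(r)=\mathbb E\sum_{t=1}^T\min\{|\varepsilon_t|,r\}.
$$

The next lemma shows that raising the truncation level from $h$ to $\bar h$ adds only a fraction $O(1/J)$ to this sum.

**Lemma IV.5.** If a schedule has accuracy $\zeta\le n^{-2}$ at time $T$, then for all $J,\mu$ satisfying (4),

$$
G(\bar h)\le\Big(1+\frac{10^4}J\Big)G(h),\qquad G(h)\ge\frac{ng}{10J\mu}\ln\frac1\zeta.
$$

*Proof.* Fix a realization of the schedule and put $\eta_t=|\varepsilon_t|/n$. Let $V_t(x)$ be the expectation of $\|e(T)\|_1$ when (2) is started from $e(t)=x$. This is a seminorm, and

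$$
V_{t-1}(x)=\frac1n\sum_iV_t\big(x-\varepsilon_t(Ax)_i\mathbf 1_i\big).
$$

Convexity gives

$$
V_{t-1}(x)\ge V_t\big((I-\varepsilon_tA/n)x\big). \tag{6}
$$

By symmetry, $V_t(\mathbf 1_i)$ is the same for all core agents. Since $\|v\|_1=1$, this common value is at least $V_t(v)$. If $Ax$ is supported on the core, the reverse triangle inequality for the $2g$ core terms gives

$$
V_{t-1}(x)\ge(1-4g/n)V_t(x)+\eta_t\|Ax\|_1V_t(v). \tag{7}
$$

Define positive numbers $b_j(t)$ backward in time. Start from $b_j(T)=2^{-j-1}$, write $b(t)=\sum_{j=1}^Jb_j(t)$, and set

$$
b_j(t-1)=
\begin{cases}
e^{-5\mu_j\eta_t}b_j(t),&\text{if step $t$ is short},\\[2pt]
(1-4g/n)b_j(t)+\eta_t\mu_jb(t)/500,&\text{if step $t$ is long}.
\end{cases}
$$

We claim that, for every $P$ and $s$ as in Lemma IV.4,

$$
V_t(Pv)\ge\sum_jb_j(t)e^{-5\mu_js}. \tag{8}
$$

At $t=T$ this is the first bound of that lemma. A short step preserves (8) by (6). A long step preserves it by (7), the second bound of the lemma, and the case $P=I$ of (8).

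Now consider the potential $\Psi(t)=\sum_j\mu_j^{-1}\ln b_j(t)$. For a short step,

$$
\Psi(t-1)-\Psi(t)=-5J\eta_t.
$$

For a long step, put $r_j=b(t)/b_j(t)$ and $\tilde\eta_t=\min\{|\varepsilon_t|,\bar h\}/n$. Because $\sum_j1/r_j=1$, the Cauchy–Schwarz inequality gives $\sum_jr_j\ge J^2$, and therefore $\sum_j\min\{r_j,J^2\}\ge J^2$. We also have $\tilde\eta_t\mu_jJ^2\le1$ and $g/\mu\le\sum_j\mu_j^{-1}\le2g/\mu$. Using $\ln(1+r)\ge r/2$ on $[0,1]$, we obtain

$$
\begin{aligned}
\Psi(t-1)-\Psi(t)&\ge\sum_j\frac1{\mu_j}\left[\ln\Big(1-\frac{4g}n\Big)+\ln\Big(1+\frac{\tilde\eta_t\mu_j\min\{r_j,J^2\}}{500}\Big)\right]\\
&\ge-\frac{16g^2}{\mu n}+\frac{J^2\tilde\eta_t}{1000}\ \ge\ \frac{J^2\tilde\eta_t}{2000}.
\end{aligned}
$$

The last inequality uses $\tilde\eta_t\ge h/n$.

On the other hand, (8) and $b_j(T)\ge1/(2g)$ give

$$
\Psi(0)-\Psi(T)\le\Big(\sum_j\mu_j^{-1}\Big)\ln\big(2gV_0(v)\big).
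$$

Since $\|v\|_2=1/2$, the accuracy assumption implies $2g\,\mathbb EV_0(v)\le g\sqrt n\,\zeta\le\sqrt\zeta$. Sum the increments of $\Psi$, average over the schedule, and apply Jensen's inequality to the logarithm. This yields

$$
\frac{J^2}{2000}\,\mathbb E\sum_{\rm long}\min\{|\varepsilon_t|,\bar h\}+\frac{ng}{2\mu}\ln\frac1\zeta\ \le\ 5J\,\mathbb E\sum_{\rm short}|\varepsilon_t|.
$$

Both claims follow, since $\mathbb E\sum_{\rm short}|\varepsilon_t|\le G(h)$. ∎

**Theorem IV.6.** Every schedule with accuracy $\zeta\le n^{-2}$ at time $T$ satisfies

$$
T\ge c'n\kappa^{1-C/\ln^2n}\ln(1/\zeta).
$$

*Proof.* Start from $e(0)=\mathbf 1_1$. Agent 1 is never activated with probability $(1-1/n)^T$, so

$$
T\ge(n/2)\ln(1/\zeta). \tag{9}
$$

This proves the theorem if $\nu>1/2$, because then $\kappa\le2/(1-\Delta)$. It also proves it if $n<8C_1$, on taking $C\ge\ln^2(8C_1)$. Assume that neither case holds.

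Apply Lemma IV.5 with $J=1$, first for $\mu=1$ and then for $\mu=2\nu$. We obtain

$$
G(n)\le CT,\qquad G(2C_1/\nu)\ge\frac n{10\nu}\ln\frac1\zeta.
$$

Next take the largest $J$ with $C_18^JJ^2\le n$, so that $J\ge c\ln n$. For every $h\in[n,2C_1/\nu]$, the value $\mu=C_1g^2/h$ satisfies (4). Hence $G(gh)\le(1+10^4/J)G(h)$ throughout this interval.

Starting at $n$, at most $1+\ln\kappa/(J\ln2)$ multiplications by $g$ are needed to reach or exceed $2C_1/\nu$. Since $G$ is nondecreasing,

$$
G(2C_1/\nu)\le C\kappa^{C/J^2}G(n).
$$

Combining the three bounds with $1/\nu=(1-\Delta)\kappa$ proves the theorem. ∎

The hard instances are quadratic, so the theorem also applies to the full function class of [1].

### C. Convergence of the Recursive Schedule

We identify a word with the random matrix that it produces in (2). Different occurrences of a word use independent activations. For random vectors and matrices, write

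$$
\|\xi\|_*=(\mathbb E\|\xi\|^q)^{1/q},\qquad \|X\|_*=\sup_{\|x\|=1}\|Xx\|_*.
$$

If $X$ and $\xi$ are independent, then $\|X\xi\|_*\le\|X\|_*\|\xi\|_*$. The exponent $q$ was chosen so that an activation matrix satisfies

$$
\|n\Phi\|_*=n^{\gamma/q}\le3. \tag{10}
$$

Define $R_s=(I+asA)^{-1}$ and $U_s=\theta sAR_s$. Jensen's inequality and the symmetry of $DQ$ give $\|Q^2\|\le1-1/(3\kappa)$. Together with Lemma IV.1 and Cauchy's estimate, this gives

$$
\|S(r)\|\le e^{-r/(3\kappa)},\qquad \|AS(r)\|\le\frac1{ar}.
$$

The matrix $R_s$ is an average of the matrices $S(r)$. Also $asAR_s=I-R_s$ and $R_y^{-1}R_s=(y/s)I-(y/s-1)R_s$. Therefore, for $s\le y$,

$$
\|R_s\|\le1,\qquad \|AR_s\|\le\frac2{as},\qquad \|U_s\|\le\frac{2\theta}a\le\frac18,\qquad \|R_y^{-1}R_s\|\le\frac{2y}s. \tag{11}
$$

In Lemmas IV.7–IV.11, the constants $C$ do not depend on $c_0$. We use $\theta\le c_0\gamma$ and decrease $c_0$ finitely many times.

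The first lemma improves on the bound for $\|AS(r)\|$ when many scales are summed.

**Lemma IV.7.** For all $s>0$ and all $x$,

$$
\sum_{l\ge0}\big\|2^lsAS(2^ls)x\big\|^2\le\frac8\gamma\|x\|^2.
$$

*Proof.* Put $f(z)=S(r+arz)x$. By Lemma IV.1, $\|f(z)\|\le\|x\|$ for $|z|\le1$. Apply Lemma IV.2 and Hölder's inequality to each coordinate, and sum:

$$
\sum_iw_i\big(|f_i(0)|^2+\tfrac12|f_i'(0)|^2\big)^{q/2}\le\|x\|^q.
$$

The reverse Minkowski inequality with exponent $q/2\le1$ gives

$$
\|S(r)x\|^2+\tfrac12\gamma r^2\|AS(r)x\|^2\le\|x\|^2.
$$

Replacing $(r,x)$ by $(r/2,S(r/2)x)$, we find

$$
\tfrac18\gamma\|rAS(r)x\|^2\le\|S(r/2)x\|^2-\|S(r)x\|^2.
$$

The sum over $r=2^ls$ telescopes. ∎

A word $X$ with step durations $\eta_t$ and total duration $s$ has mean $\mathbb EX=p(A)$, where $p(z)=\prod_t(1-\eta_tz)$. Let

$$
\Omega=\{z:|z|\le4,\ \operatorname{Re}z\ge a|z|/2\}.
$$

Call the word *admissible* if

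$$
\sum_t\eta_t^2\le\theta^2s^2,\qquad |p(z)|\le(1+as|z|/16)^{-4}\quad\text{for }z\in\Omega.
$$

Concatenation preserves admissibility. For a single factor with $z\in\Omega$ and $\eta|z|\le a/2$, we have $|1-\eta z|^2\le1-a\eta|z|/2$, and hence

$$
|1-\eta z|\le(1+a\eta|z|/16)^{-4}. \tag{12}
$$

We measure the fluctuations of a word of duration $s$ by its *noise level*

$$
\mathcal N(X)=\|R_s^{-1}(X-\mathbb EX)U_s^{-1}\|_*.
$$

**Lemma IV.8.** The mean $P$ of an admissible word of duration $s$ satisfies

$$
\|P-S(s)\|\le1/8,\qquad \|A(P-S(s))\|\le1/s.
$$

Consequently $\|P\|\le2$, and $\|R_y^{-1}P\|\le4y/s$ for $y\ge s$.

*Proof.* On $\Omega$ we have

$$
|p(z)-e^{-sz}|\le8(\theta s|z|)^2(1+as|z|/16)^{-4}.
$$

If $\theta s|z|\ge1/2$, this follows by bounding the two terms separately. Otherwise it follows from $|\sum_t(\ln(1-\eta_tz)+\eta_tz)|\le(\theta s|z|)^2$ and $|e^{-sz}|\le e^{-as|z|/2}$.

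By Lemma IV.1 and $\|A\|\le2$, a nonzero point $z\in\partial\Omega$ is at distance at least $a|z|/4$ from the numerical range of $A$. Thus $\|(zI-A)^{-1}\|\le4/(a|z|)$. The spectrum of $A$ is interior to $\Omega$. For $k=0,1$, Cauchy's formula on the two rays and the arc of $\partial\Omega$ gives

$$
\|A^k(P-S(s))\|\le\frac{C\theta^2s^2}a\left[\int_0^\infty\frac{r^{k+1}\,dr}{(1+asr/16)^4}+\frac1{(1+as/4)^4}\right]\le\frac{C\theta^2}{a^{3+k}s^k}\le\frac{Cc_0^2}{s^k}.
$$

This proves the first two bounds. The others follow from $\|S(s)\|\le1$ and $\|AP\|\le2/(as)$. ∎

The next three lemmas bound the noise level under the three operations used in Algorithm 1.

**Lemma IV.9.** For $u\ge u_*$, the word $Y(u)$ is admissible and $\mathcal N(Y(u))\le(u_*/u)^{1/4}$.

*Proof.* Every step has $\eta_t\le1/(16n)$. So (12) applies throughout $\Omega$, and $\sum_t\eta_t^2\le u\le\theta^2u^2$. This proves admissibility.

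For the noise level we work in the Hilbert norm $\|\cdot\|_w$. Let $r_t=\sum_{j\le t}\eta_j$, and let $x_t$ be the state after $t$ steps. Normalize $x_0$ by $\|uA(I+uA)^{-1}x_0\|_w=1$, and put $b_t=\mathbb E\|Ax_t\|_w^2$.

The centered increment at step $j$ is $-\eta_j(n\Phi(j)-I)Ax_{j-1}$. Its mean square is at most $\varepsilon_j\eta_jb_{j-1}$. We have $\lambda e^{-r\lambda}\le1/(1+r)$ for $\lambda\in[0,1]$. The spectral theorem and the orthogonality of martingale differences therefore give

$$
b_t\le\frac9{(1+r_t)^2}+\sum_{j\le t}\frac{\varepsilon_j\eta_jb_{j-1}}{(1+r_t-r_j)^2}.
$$

Since $(1+r_{j-1})+(1+r_t-r_j)\ge1+r_t$,

$$
\frac{(1+r_t)^2}{(1+r_{j-1})^2(1+r_t-r_j)^2}\le\frac2{(1+r_{j-1})^2}+\frac2{(1+r_t-r_j)^2}. \tag{13}
$$

The right side, multiplied by $\eta_j$ and summed over $j\le t$, is at most 8. As $\varepsilon_j\le1/16$, induction gives $b_t\le18/(1+r_t)^2$.

The mean of the steps after step $j$, multiplied by $I+uA$, has norm at most $2(1+u)/(1+u-r_j)$. Using (13) again,

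$$
\mathbb E\|(I+uA)(Y-\mathbb EY)x_0\|_w^2\le144\sum_j\varepsilon_j\eta_j\left[\frac1{(1+r_{j-1})^2}+\frac1{(1+u-r_j)^2}\right]\le\frac{72}{\sqrt u}.
$$

In the last inequality, the outer stretches contribute at most $36/\sqrt u$ because their steps are small. The middle stretch contributes at most the same amount because it is at distance $\sqrt u$ from both ends.

Finally, $\|R_u^{-1}(I+uA)^{-1}\|_w\le1$ and $\|uA(I+uA)^{-1}U_u^{-1}\|_w\le1/\theta$. By (3) and $q\le2$,

$$
\mathcal N(Y(u))\le9\sqrt{\chi n}\,\theta^{-1}u^{-1/4}=(u_*/u)^{1/4}.\qquad∎
$$

**Lemma IV.10.** Let $Z$ be admissible, with duration $y$ and $\mathcal N(Z)\le1$. Then $X=(Z,n\theta y,Z)$ is admissible and $\mathcal N(X)\le1200$.

*Proof.* The duration of $X$ is $s=(2+\theta)y$. Its squared step durations sum to at most $3\theta^2y^2\le\theta^2s^2$.

If $\theta y|z|\le a/2$, the polynomial bound follows from (12). Otherwise, $r=ay|z|/16$ exceeds $\gamma/(32\theta)\ge4$, and $|1-\theta yz|\le1+r$. The polynomial of $X$ then has modulus at most

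$$
(1+r)^{-7}\le(1+3r)^{-4}.
$$

So $X$ is admissible.

Let $P=\mathbb EZ$, let $\tilde Z$ be an independent copy of $Z$, and put $L=I-\theta y\,n\Phi A$. Then

$$
X-\mathbb EX=(\tilde Z-P)LZ+PL(Z-P)+P(L-\mathbb EL)P. \tag{14}
$$

Take $x$ with $\|U_yx\|=1$. We can write $(Z-P)x=R_y\xi$ with $\|\xi\|_*\le1$. By (11) and Lemma IV.8,

$$
\|\theta yAPx\|\le4,\qquad \|\theta yA(Z-P)x\|_*\le1,\qquad \|\theta yAZx\|_*\le5.
$$

With (10), these give

$$
\|U_yLZx\|_*\le20,\qquad \|L(Z-P)x\|_*\le4,\qquad \|(L-\mathbb EL)Px\|_*\le16.
$$

Since $\|R_y^{-1}P\|\le4$, equation (14) yields

$$
\|R_y^{-1}(X-\mathbb EX)U_y^{-1}\|_*\le20+16+64=100.
$$

Changing the scale from $y$ to $s$ costs the factors $\|R_s^{-1}R_y\|\le6$ and $\|U_yU_s^{-1}\|\le2$. ∎

A long step thus raises the noise level by at most an absolute factor. The following lemma shows that concatenation brings it back to one.

**Lemma IV.11.** Let $Z$ be a concatenation of admissible words $X^{(1)},\dots,X^{(k)}$, with durations $s_j$ and noise levels $N_j\le1200$. Put

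$$
y=\sum_js_j,\qquad d_j=\min\Big\{\sum_{i\le j}s_i,\ \sum_{i\ge j}s_i\Big\}.
$$

Suppose that the following two conditions hold.

1. For each $i$, the sum of $(s_i/s)^{\gamma/2}$ over the distinct durations $s>s_i$ is at most 3.
2. For each $j$, we have $N_j^{q/2}(s_j/y)^{\gamma/2}(y/d_j)^2\le1/128$.

Then $\mathcal N(Z)\le1$.

*Proof.* Let $P_{ij}$ be the product of the means of the words strictly between $i$ and $j$. All deterministic matrices below are functions of $A$, so they commute. We first show that, for every $i$ and $x$,

$$
\sum_{j>i}\Big(\frac{s_i}{s_j}\Big)^{\gamma/2}\|U_{s_j}P_{ij}R_{s_i}x\|^q\le Cc_0\|x\|^q. \tag{15}
$$

Take $\|x\|=1$, write $s=s_i$, and let $r_j$ be the total duration strictly between words $i$ and $j$. The intervals $[r_j,r_j+s_j)$ are disjoint. There are three cases.

*Case (a): $s_j>\max\{s,r_j\}$.* At most one such $j$ occurs for each value of the duration. The norm in (15) is at most $4\theta/a$. By condition 1, these terms total at most $3(4\theta/a)^q$.

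*Case (b): $s\ge\max\{s_j,r_j\}$.* By (11), the norm is at most $4\theta s_j/(as)$. These $s_j$ sum to at most $2s$, so the terms total at most $2(4\theta/a)^q$.

*Case (c): $r_j\ge\max\{s,s_j\}$.* Put $\sigma_l=\|2^lsAS(2^ls)x\|$. If $2^ls\le r_j<2^{l+1}s$, Lemma IV.8 bounds the norm by

$$
\theta s_j\big(\|AS(r_j)x\|+1/r_j\big)\le\frac{\theta s_j(\sigma_l+1)}{2^ls}.
$$

For fixed $l$, these $s_j$ are at most $2^{l+1}s$ and sum to at most $3\cdot2^ls$. Their terms therefore total at most $6\theta^q(\sigma_l+1)^q2^{-l\gamma/2}$. Since $\sigma_l\le1/a$, we have $(\sigma_l+1)^\gamma\le C$. Lemma IV.7 and the Cauchy–Schwarz inequality give

$$
\sum_{l\ge0}(\sigma_l+1)2^{-l\gamma/2}\le\Big(\frac8\gamma\Big)^{1/2}\Big(\sum_{l\ge0}2^{-l\gamma}\Big)^{1/2}+\frac C\gamma\le\frac C\gamma.
$$

This case contributes at most $C\theta/\gamma$. The three cases together prove (15).

Now take $x_0$ with $\|U_yx_0\|=1$, and let $x_j$ be the state after word $j$. Put

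$$
b_j=\mathbb E\|U_{s_j}x_{j-1}\|^q,\qquad \xi_j=R_{s_j}^{-1}(X^{(j)}-\mathbb EX^{(j)})x_{j-1}.
$$

The $\xi_j$ are martingale differences, with $\mathbb E\|\xi_j\|^q\le N_j^qb_j$ and

$$
x_{j-1}=P_{0j}x_0+\sum_{i<j}P_{ij}R_{s_i}\xi_i.
$$

By (11) and Lemma IV.8, both $R_y^{-1}R_{s_j}P_{0j}$ and $R_y^{-1}R_{s_j}P_{j,k+1}$ have norm at most $8y/d_j$. In particular, $\|U_{s_j}P_{0j}x_0\|\le8s_j/d_j$. Lemma IV.3 gives

$$
b_j\le(8s_j/d_j)^q+2\sum_{i<j}\mathbb E\|U_{s_j}P_{ij}R_{s_i}\xi_i\|^q.
$$

Multiply by $\omega_j=N_j^{q/2}(s_j/y)^{-\gamma/2}$ and sum over $j$. By condition 2,

$$
\sum_j\omega_j(8s_j/d_j)^q\le\frac{64}{128}\sum_j\frac{s_j}y=\frac12.
$$

By (15), the remaining terms total at most $2\cdot1200^2Cc_0\sum_i\omega_ib_i$. For small $c_0$ this coefficient is at most $1/2$, and so $\sum_j\omega_jb_j\le1$.

A second use of Lemma IV.3 and condition 2 gives

$$
\mathbb E\|R_y^{-1}(Z-\mathbb EZ)x_0\|^q\le2\sum_j(8y/d_j)^qN_j^qb_j\le\sum_j\omega_jb_j\le1.\qquad∎
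$$

**Theorem IV.12.** The schedule of Algorithm 1 has a period $\tau\le C'n\kappa^{1-c/\ln^2n}$ such that, for every quadratic instance and every $j\ge0$,

$$
\|e(j\tau)\|_*\le2^{-j}\|e(0)\|.
$$

In particular, the upper bound in (1) holds for $\zeta\le n^{-2}$.

*Proof.* Suppose first that $6\kappa<y_*$. With $\varepsilon_t=1$, the active coordinate becomes $(Q^2e)_i$. Hence each step multiplies $\mathbb E\|e\|^q$ by at most $1-1/(3n\kappa)$. We may take $\tau=\lceil6n\kappa\rceil$, because $\kappa^{c/\ln^2n}\le C'$ in this case. Assume from now on that $6\kappa\ge y_*$.

*Stability.* We show by induction that $Z_k$ is admissible and $\mathcal N(Z_k)\le1$. Lemma IV.9 covers $k=0$. For $k\ge1$, Lemma IV.10 shows that $X_0,\dots,X_{k-1}$ are admissible, with noise levels at most 1200. It remains to check the conditions of Lemma IV.11.

The durations of the words making up $Z_k$ form a geometric progression of ratio $\Gamma$, together with one further value. Since $\Gamma^{\gamma/2}\ge e^{16}$, condition 1 holds.

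A copy of $X_{k-d}$ has $s_j/y_k\le3\Gamma^{-d}$ and $d_j\ge2^{-d-1}y_k$. The expression in condition 2 is therefore at most

$$
9600\,(4e^{-16})^d\le1/128.
$$

Each base word has duration $2^{-k-1}y_k\ge2^{72+16k}u_*$. By Lemma IV.9, its expression is at most $2^{-9-2k}4^{k+1}=1/128$. This completes the induction.

Since $y_{\bar k}=6\kappa$, Lemma IV.8 and (11) now give

$$
\|Z_{\bar k}\|_*\le\|S(6\kappa)\|+\|\mathbb EZ_{\bar k}-S(6\kappa)\|+\|Z_{\bar k}-\mathbb EZ_{\bar k}\|_*\le e^{-2}+\frac18+\frac18<\frac12.
$$

*Number of steps.* Put $\beta=1-\theta/10$. We claim that $Z_k$ has at most $49n\beta^ky_k$ steps. This holds for $k=0$. Suppose it holds for all $l<k$. Since $1/y_l\le\theta\beta^l/10$, the number of steps of $X_l$ per unit duration is at most

$$
49n\beta^l\,\frac{2+\theta/10}{2+\theta}\le49n\beta^l(2\beta-1).
$$

Copies of $X_{k-d}$ occupy a fraction $2^{-d}$ of the duration of $Z_k$, and the base words occupy a fraction $2^{-k}$. The claim follows from the identity

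$$
2^{-k}+(2\beta-1)\sum_{d=1}^k2^{-d}\beta^{k-d}=\beta^k.
$$

Now $\theta\ge c/\ln n$, $\ln\Gamma\le C\ln n$ and $\bar k\ge\ln\kappa/\ln\Gamma-C'$. Therefore

$$
\tau\le294\,n\kappa\,e^{-\theta\bar k/10}\le C'n\kappa^{1-c/\ln^2n}.
$$

In both cases, (3) gives $\mathbb E\|e(j\tau)\|_2\le\chi\sqrt n\,2^{-j}\|e(0)\|_2$. For $\zeta\le n^{-2}$, at most $C'\ln(1/\zeta)$ periods are needed. ∎

### D. Sample Paths, Nonquadratic Costs and Second Moments

The accelerated rate also holds along individual runs.

**Corollary IV.13.** Let $\tau$ be the period in Theorem IV.12.

1. For quadratic costs, Algorithm 1 satisfies $\limsup_t t^{-1}\ln\|e(t)\|_2\le-(\ln2)/\tau$ almost surely.
2. Fix any instance satisfying Assumptions 1–3 and any $\pi\in(0,1)$. Run the method of [1] for sufficiently many iterations, depending on the instance and on $\pi$, and then use Algorithm 1. With probability at least $1-\pi$,
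$$
\limsup_t t^{-1}\ln\|e(t)\|_2\le-\ln(3/2)/\tau.
$$

*Proof.* Within one period, the error grows by at most a deterministic factor. So it suffices to consider the errors $e_j$ at the period boundaries. Part 1 follows from Theorem IV.12, Markov's inequality and the Borel–Cantelli lemma.

For part 2, form $A$ and the norm $\|\cdot\|$ from the Hessians at $x^*$. By Assumption 2, $\hat H^{-1}\nabla F=Ae+O(\|e\|^2)$. A period has finitely many activation patterns, so its map differs from the linearized map by $O(\|e\|^2)$, uniformly over these patterns. Hence there is $r>0$ such that

$$
\mathbb E[\|e_{j+1}\|\mid e_0,\dots,e_j]\le\tfrac23\|e_j\|\quad\text{whenever }\|e_j\|\le r.
$$

The process $(3/2)^j\|e_j\|$, stopped when it first exceeds $r$, is a nonnegative supermartingale. It exceeds $r$ with probability at most $\mathbb E\|e_0\|/r$, where $e_0$ is the error after the warm start.

The global convergence theorem of [1] states that $\mathbb E[F(x(t))-F(x^*)]\to0$ for every sufficiently small constant stepsize. By strong convexity, the warm start can therefore make $\mathbb E\|e_0\|\le\pi r$. ∎

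The last result explains why Section IV-C uses a moment close to one.

**Proposition IV.14.** Let $0<\zeta<1$. If a schedule satisfies $\mathbb E\|e(T)\|_2^2\le\zeta^2\|e(0)\|_2^2$ on every quadratic instance, then

$$
T\ge c'n\kappa^{1-C/\sqrt n}\ln(1/\zeta).
$$

*Proof.* By the argument for (9), we may assume $n\ge8C_1$ and $\nu\le1/8$. Use the network of Section IV-B with $J=1$. Then $A$ is symmetric and $v$ is an eigenvector. By (5) and continuity in $\mu$, its eigenvalue $\lambda$ can be any number in $[2\nu,1/4]$.

Take $e(0)=v$, and put $\psi_t=4v'e(t)$ and $u_t=\lambda\varepsilon_t$. The Cauchy–Schwarz inequality on the four core agents gives

$$
\mathbb E[\psi_t^2\mid e(t-1),\varepsilon]\ge\Big(1-\frac{2u_t}n+\frac{u_t^2}{4n}\Big)\psi_{t-1}^2.
$$

The product of these factors has expectation at most $\zeta^2$. The logarithm of a factor is at least $-4|u_t|/n$ if $|u_t|\le16$, and at least $\min\{u_t^2,n\}/(16n)$ otherwise. By Jensen's inequality,

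$$
\frac1{16}\,\mathbb E\sum_{|u_t|>16}\min\{u_t^2,n\}+2n\ln\frac1\zeta\le4\,\mathbb E\sum_{|u_t|\le16}|u_t|.
$$

Taking $\lambda=1/4$ gives $G(4\sqrt n)\le CT$. Taking $\lambda=2\nu$ gives $G(\sqrt n/(2\nu))\ge n\ln(1/\zeta)/(4\nu)$.

For $h=\sqrt n/\lambda$ between these two truncation levels, the expected number of steps with $|\varepsilon_t|>h$ is at most $64\lambda G(h)/n$. Hence $G(2h)\le(1+64/\sqrt n)G(h)$. At most $\log_2\kappa$ doublings connect the two levels, which proves the claim. ∎

## V. Conclusion

On quadratic costs, the best predetermined stepsize schedule improves the worst-case expected-error complexity of asynchronous network Newton by a factor of order $\kappa^{\Theta(1/\ln^2n)}$. In particular, when $\ln\kappa=O(\ln^2n)$, no such schedule improves the order $n\kappa$ obtained in [1].

Three questions remain open. The lower bound concerns the expected error, so the optimal almost sure exponent could be larger. For nonquadratic costs, the upper bound is proved only with high probability after a warm start. Finally, the lower bound does not cover stepsizes that depend on the active agent or on its observed gradients.
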